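# The Limits of Neighborhood Truncation: Jump Bias versus Efficiency in Block Estimation of Integrated Quarticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Neighborhood truncation estimators of integrated quarticity average an unbiased, scale-equivariant functional over blocks of $m$ adjacent returns. We determine how far any such functional can go when $m$ is fixed. In the Gaussian model with constant volatility and no noise, we compare the asymptotic variance factor $\eta$ with the largest bias $B$ that one independent jump can cause. First, among functionals that are monotone in the absolute returns, the block minimum has the least jump bias. Second, as $B\to\infty$, the least variance exceeds $8+8/(2m+1)$ by a term of exact order $B^{-(m-1)/4}$. For monotone functionals and $m\ge5$, an explicit estimator attains the best constant to within one percent. Third, without monotonicity, three returns suffice to make the jump bias arbitrarily small. For every fixed $m\ge3$, the least variance satisfies $\log\eta\sim\pi^2/B$ as $B\to0$.

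**Keywords:** Integrated Quarticity, Neighborhood Truncation, Jump Bias, Efficiency Bounds

**JEL classification:** C13; C14; C58.

## 1 Introduction

Confidence bands for integrated variance and tests for jumps both require an estimate of the integrated quarticity, $IQ=\int_0^1\sigma_u^4\,du$. Fourth powers magnify jumps, so the estimate must be protected against them. It should also be local, because volatility moves quickly within the day.

Andersen, Dobrev and Schaumburg (2012), henceforth ADS, meet both demands by applying two layers of order statistics to blocks of five returns. Their robust neighborhood truncation (RNT) estimators do well in simulations on variance under Brownian motion and on bias when a jump is added. ADS describe the tension between these two criteria and the block length, and leave the optimal combination of estimators aside. It is therefore not known whether a different functional of the same returns could do much better.

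We address this question by optimizing over all unbiased, scale-equivariant functionals of $m$ returns. The benchmark has constant volatility, no microstructure noise, and one jump of arbitrary size that is independent of the Brownian motion. With $N$ returns, the bias is measured in units of $\sigma^4/N$.

Our first result is an exact floor on the jump bias of monotone functionals, a class containing all RNT estimators and their convex combinations. The floor is about 5.10 for five returns and exceeds 4 for every block length.

The second result concerns nearly efficient estimators. A cap on the jump bias costs variance, and for every functional this cost falls only polynomially as the cap is relaxed. We find the exact power, and an explicit truncation rule that attains it.

The third result shows that the floor is caused by monotonicity. We construct functionals of three returns whose bias is arbitrarily small for all jump sizes at once. Their variance grows exponentially, and we prove that the constant in the exponent cannot be improved with any fixed block length.

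Section 2 gives the setting and reviews earlier work. Section 3 states and illustrates the results, and Section 4 concludes. The Appendix contains the proofs.

## 2 Overview of Block Estimation

### 2.1 The Setting

Fix $m\ge2$, and let $Z$ denote a standard normal vector of the dimension required. Let $\mathcal F_m$ be the set of measurable $f:\mathbb R^m\to\mathbb R$ that are even in each coordinate and satisfy

$$f(cx)=c^4f(x)\ \ (c>0),\qquad Ef(Z)=1,\qquad Ef(Z)^2<\infty .$$

Given equally spaced returns $r_1,\dots,r_N$ on $[0,1]$, the associated estimator is

$$\widehat{IQ}(f)=\frac{N^2}{N-m+1}\sum_{i=1}^{N-m+1}f(r_i,\dots,r_{i+m-1}).$$

We call $f$ *monotone* if it is nondecreasing in each $|x_j|$. We call it *regular* if it is $C^1$ and $|f(x)|$ is at most a constant times the fourth power of the second largest $|x_j|$.

### 2.2 Variance and Jump Bias

The variance factor of $f$ is

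$$\eta(f)=\sum_{|k|<m}\operatorname{Cov}\big(f(Z_1,\dots,Z_m),\,f(Z_{1+k},\dots,Z_{m+k})\big).$$

Suppose the returns are i.i.d. $\mathcal N(0,\sigma^2/N)$, and add a jump of size $J\sigma/\sqrt N$ to a return that belongs to $m$ blocks. The bias of $\widehat{IQ}(f)$ is then exactly $\sigma^4\beta_f(J)/(N-m+1)$, where

$$\beta_f(J)=\sum_{j=1}^m\big(Ef(Z+Je_j)-1\big)$$

and $e_j$ is the $j$th unit vector. Jumps that share no block have additive effects. We define the *jump bias* and the *frontier* by

$$B(f)=\sup_J|\beta_f(J)|,\qquad \eta_m(B)=\inf\{\eta(f):f\in\mathcal F_m,\ B(f)\le B\}.$$

We write $\eta_m^{\uparrow}(B)$ for the same infimum over monotone $f$.

The factor $\eta$ keeps its meaning under stochastic volatility. Consider a continuous Itô semimartingale whose volatility is an Itô semimartingale, as in Assumption (K) of Jacod and Protter (2012). Their Theorem 11.2.1 covers even $C^1$ functionals with derivatives of polynomial growth. It shows that $\sqrt N(\widehat{IQ}(f)-IQ)$ converges stably to a centered mixed normal law with variance $\eta(f)\int_0^1\sigma_u^8\,du$. For regular $f$, finitely many price jumps change the estimator by $O_P(N^{-1}\log^2N)$ and so leave this limit intact. Our proofs do not use this fact.

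### 2.3 Existing Estimators and Bounds

The multipower, neighborhood truncation and RNT functionals discussed by ADS are monotone members of $\mathcal F_m$. Estimators that take a threshold from outside the block lie outside $\mathcal F_m$. These include truncated power variation and the functional filter of ADS.

With growing blocks, Jacod and Rosenbaum (2013) attain the variance factor 8. For a fixed block, Christensen, Oomen and Podolskij (2010) optimize quantile weights for integrated variance. The closest work to ours is Kolokolov and Renò (2018), who optimize linear combinations of multipowers. If jumps are ignored, the best functional and its variance are

$$q(x)=\frac1{2m+1}\sum_{i,j=1}^m\frac{x_i^2x_j^2}{m-|i-j|},\qquad \eta_m^*=8+\frac8{2m+1}.\tag{1}$$

To our knowledge, (1) is due to Kolokolov and Renò, and we claim no novelty for it. Its jump bias is infinite.

Minimizing variance subject to a bound on bias goes back to Hampel (1974). Martin and Zamar (1989) find that quantiles minimize the maximal bias among M-estimators of scale. That theory concerns large samples with arbitrary gross errors.

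An independent jump, unlike a gross error, is smoothed by the Gaussian return. Characteristic function estimators exploit this; see Jacod and Todorov (2014), Comminges, Collier, Ndaoud and Tsybakov (2021), and Kotekal and Gao (2024). The last two papers obtain minimax rates for the variance under mean shifts, up to constants and using the whole sample. The idea that oscillation can reduce bias comes from this literature. We know of no earlier bounds on the trade-off between jump bias and variance over all functionals of a fixed block.

## 3 The Frontier between Jump Bias and Efficiency

### 3.1 Theory

Let $\mu_r=E|Z_1|^r$ and $\nu_m=E\min_{j\le m}Z_j^4$.

**Proposition 1** *Let $m\ge2$. Every monotone $f\in\mathcal F_m$ satisfies*

$$B(f)\ \ge\ B_m:=m\Big(\frac{\nu_{m-1}}{\nu_m}-1\Big)\ >\ 4 .$$

*The value $B_m$ is attained by $f(x)=\min_jx_j^4/\nu_m$.*

Thus no further layers of order statistics, and no convex combinations of them, can lower the jump bias below that of the block minimum.

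We turn to the efficient end of the frontier. Let $|x_{-j}|$ be the Euclidean norm of the block with coordinate $j$ removed. For $\tau>1$, define

$$\tilde x_j=\min\big(|x_j|,\ \tau|x_{-j}|\big),\qquad f_\tau(x)=\frac{q(\tilde x)}{Eq(\tilde Z)} .\tag{2}$$

This monotone functional caps the largest return at a multiple of the norm of its neighbors and then applies (1). Put

$$C_m=\frac{32\,\mu_{m+7}}{2^{(m-1)/2}\,\Gamma(\frac{m+1}2)\,m(m+3)(m+7)(2m+1)^2}\Big(\frac{m^2-1}{2m+1}\Big)^{\frac{m-1}4},\qquad \delta_m=\frac{2\mu_{(m+7)/2}^2}{m\,\mu_{m+7}} .$$

**Proposition 2** *Fix $m\ge2$ and let $B\to\infty$.*

*(i) Over all functionals, $\eta_m(B)-\eta_m^*$ lies between two positive constant multiples of $B^{-(m-1)/4}$.*

*(ii) Over monotone functionals,*

$$C_m-o(1)\ \le\ B^{(m-1)/4}\big(\eta_m^{\uparrow}(B)-\eta_m^*\big)\ \le\ (1+\delta_m)C_m+o(1).$$

*The upper bounds are achieved by (2), and also by regular monotone functionals.*

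We make two comments. First, log-convexity of moments shows that $\delta_m$ decreases in $m$, and $\delta_5=2/231$. For $m\ge5$ and large $B$, no monotone functional reduces the excess variance of (2) by as much as one percent.

Second, the block length also limits the ratio $\sqrt{IQ}/IV$ favored by ADS, where $IV$ is the integrated variance. Suppose both parts are estimated by unbiased scale-equivariant functionals of $m$ returns. Under constant volatility, the asymptotic variance of the estimated ratio is at least $2/(2m+1)$, by the delta method and Lemma 4(iii).

At the other end of the frontier, monotonicity is decisive.

**Proposition 3** *Fix $m\ge3$. Then $\eta_m(B)$ is finite for every $B>0$, and*

$$\lim_{B\to0}\ B\log\eta_m(B)=\pi^2 .$$

*The limit is achieved by regular functionals of three returns.*

These functionals need no pilot estimate of volatility, and a longer fixed block does not improve the exponent. They take both signs, and they control the *mean* effect of an independent jump. The realized effect of a jump can be large. Proposition 3 thus identifies what is possible, and we do not propose its extreme cases for applied work.

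### 3.2 Illustration

The table gives the constants for the block lengths used by ADS. The values of $\nu_m$ come from their Table 1.

| $m$ | Least monotone bias $B_m$ | Least variance $\eta_m^*$ | Order of excess variance | $C_m$ | $\delta_m$ |
|---|---|---|---|---|---|
| 2 | 11.23 | 9.60 | $B^{-1/4}$ | 3.06 | 0.061 |
| 3 | 6.81 | 9.14 | $B^{-1/2}$ | 1.83 | 0.029 |
| 4 | 5.62 | 8.89 | $B^{-3/4}$ | 1.53 | 0.015 |
| 5 | 5.10 | 8.73 | $B^{-1}$ | 1.56 | 0.009 |

MinRQ has the least jump bias among monotone functionals of two returns. MedRQ has jump bias 12.36, against a floor of 6.81 for three returns. For five returns and large $B$, the monotone frontier is $96/11+c(B)/B$, with $c(B)$ eventually between 1.56 and 1.58. These figures involve no pre-averaging or subsampling, so they are not on the scale of the simulation tables of ADS.

## 4 Conclusion

For a fixed block in the Gaussian benchmark, monotone estimators have an exact floor on their jump bias. No functional approaches the efficiency bound faster than $B^{-(m-1)/4}$, and truncation at the norm of the neighbors attains this order. With three or more returns, oscillating functionals remove the floor, at a variance of $\exp\{(\pi^2+o(1))/B\}$.

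We have not determined the frontier at intermediate $B$, the exact constants in Proposition 2, or the behavior as $B\to0$ when $m=2$.

## A Proofs of Propositions

### A.1 Notation and Preliminary Results

Write $d=m-1$ and $a=1/(2m+1)$. Let $\phi$ be the standard normal density and $\|h\|^2=Eh(Z)^2$. For a signed measure, $\|\cdot\|$ is total variation. Constants $C$ may change from line to line and may depend on $m$ and on any fixed $\varepsilon$.

The formula for $\eta$ defines a nonnegative quadratic form on square-integrable functions, with $\eta(h)\le(2m-1)\|h\|^2$. Let $[\cdot,\cdot]$ be its bilinear form.

Let $h^s$ be the average of $h$ over all permutations of its arguments. Passing from $f$ to $f^s$ preserves $\beta_f$ and monotonicity. A monotone $f$ is nonnegative, and we put $f_\infty(y)=\lim_{t\to\infty}f^s(t,y)$ for $y\in\mathbb R^d$. This function is homogeneous of degree four. Since $|Z_1+J|$ increases stochastically to infinity with $|J|$,

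$$B(f)=m\big(Ef_\infty(Z)-1\big)\qquad\text{for monotone }f.\tag{3}$$

If $h$ is homogeneous of degree $p$ on $\mathbb R^m$ with $Eh(Z)=1$, independence of $|Z|$ and $Z/|Z|$ gives

$$E\,h(Z)|Z|^2=m+p,\qquad E\,h(Z)|Z|^4=(m+p)(m+p+2).\tag{4}$$

In particular, every $f\in\mathcal F_m$ has

$$\beta_f''(0)=E\,f(Z)(|Z|^2-m)=4.\tag{5}$$

**Lemma 4** *Let $f\in\mathcal F_m$.*

*(i) $\eta(f)=\eta_m^*+\eta(f-q)$.*

*(ii) $\eta(h)\ge\operatorname{Var}h^s(Z)$ for every square-integrable $h$ on $\mathbb R^m$.*

*(iii) If $g$ is square-integrable and homogeneous of degree two with mean one, then $\eta(f/2-g)\ge2a$.*

**Proof.** (i) When $q$ is summed over all shifts, each ordered pair $(i,j)$ with $|i-j|<m$ receives total weight $a$. Each index in a block has $m-1$ such partners outside the block. Hence

$$[h,q]=a\operatorname{Cov}\big(h(Z),\,|Z|^4+2(m-1)|Z|^2\big).$$

By (4), $[f,q]=16(m+1)a=\eta_m^*$ for every $f\in\mathcal F_m$, including $q$. So $[f-q,q]=0$.

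(ii) We use the martingale decomposition of Gordin (1969). Let

$$h_k(x_1,\dots,x_k)=E[h\mid x_1,\dots,x_k]-E[h\mid x_1,\dots,x_{k-1}],$$

and let $D(x)=\sum_{k=1}^mh_k(x_{m-k+1},\dots,x_m)$. The shifts of $D$ are martingale differences. Their partial sums differ from those of $h-Eh$ by a bounded number of terms, so $\eta(h)=\|D\|^2$. Also $D^s=h^s-Eh$, and symmetrization does not increase the norm.

(iii) Put $k=q-2x_1^2$. Since $[h,x_1^2]=\operatorname{Cov}(h,|Z|^2)$, formula (4) gives $[f,k]=8a$ and $[g,k]=0$. In particular $\eta(k)=8a$. Cauchy–Schwarz gives $\eta(f/2-g)\ge(4a)^2/(8a)$. ∎

### A.2 Proposition 1: The Least Monotone Bias

Let $X_1<\dots<X_m$ have density proportional to $x_1^4\prod_i\phi(x_i)$ on $0<x_1<\dots<x_m$. Define $Y_1<\dots<Y_{m-1}$ in the same way in dimension $m-1$. By symmetry and homogeneity,

$$1=\nu_m\,Ef^s(X/X_1),\qquad Ef_\infty(Z)=\nu_{m-1}\,Ef_\infty(Y/Y_1).\tag{6}$$

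We construct a coupling in which $X_k/X_1\le Y_k/Y_1$ for all $k\le m-1$.

Set $G_0(v)=v^4$ and $G_k(v)=\int_0^vG_{k-1}(u)\phi(u)\,du$. The function $e^s\phi(e^s)$ is log-concave. Products and cumulative integrals of log-concave functions are log-concave. By induction, $\ell_k(s)=\log G_k(e^s)$ is concave. It is also strictly increasing and tends to $-\infty$ as $s\to-\infty$.

The density of $Y_{m-1}$ is proportional to $G_{m-2}\phi$. The density of $X_{m-1}$ has the additional decreasing factor $\int_v^\infty\phi$. We may therefore couple them so that $X_{m-1}\le Y_{m-1}$.

For $k\le m-2$, given the larger coordinates, $X_k$ has distribution function $G_k(\cdot)/G_k(X_{k+1})$. The same holds for $Y$. With independent standard exponentials $E_k$, we may thus generate both vectors downward by

$$\ell_k(\log X_k)=\ell_k(\log X_{k+1})-E_k,\qquad \ell_k(\log Y_k)=\ell_k(\log Y_{k+1})-E_k .$$

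The inverse of $\ell_k$ is increasing and convex. So $X_{k+1}\le Y_{k+1}$ implies both $X_k\le Y_k$ and $X_{k+1}/X_k\le Y_{k+1}/Y_k$. Multiplying these ratios gives the required coupling.

Monotonicity now gives $f^s(X/X_1)\le f_\infty(Y/Y_1)$. By (6), $Ef_\infty(Z)\ge\nu_{m-1}/\nu_m$, with equality for the block minimum. Formula (3) gives $B(f)\ge B_m$.

Finally, let $Q$ be the quantile function of $|Z_1|$. Then

$$\frac{\nu_{m-1}}{\nu_m}=\frac{m-1}m\,E\frac1{1-U},$$

where $U$ has density proportional to $Q(u)^4(1-u)^{m-1}$. Since $Q(u)/u$ is strictly increasing, $U$ is strictly stochastically larger than a Beta$(5,m)$ variable. For that variable the expectation equals $(m+4)/(m-1)$. Hence $B_m>4$. ∎

### A.3 Proposition 2: The Efficient End

Let $B(f)\le B$ and put $h=q^s-f^s$. Lemma 4 gives

$$\eta(f)-\eta_m^*\ge\|h\|^2.\tag{7}$$

**Lower bound for all functionals.** Direct calculation gives $\beta_q(J)=aJ^4+2J^2$. Let $T=(2B/a)^{1/4}$, with $B$ large enough that $T\ge2$. For $J\ge T$,

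$$m\,Eh(Z+Je_1)=\beta_q(J)-\beta_f(J)\ge aT^4/2.$$

Let $X=Z/T+Ue_1$, with $U$ independent and uniform on $[1,2]$. Homogeneity gives $Eh(X)\ge a/(2m)$.

The coordinates of $X$ are independent, with densities $p_j$. For $j\ge2$ we have $\int p_j^2/\phi\le T$. Since $p_1\le1$, we have $\int p_1^2/\phi\le\sqrt{2\pi}\,Ee^{X_1^2/2}\le C$. Cauchy–Schwarz gives $(a/2m)^2\le CT^d\|h\|^2$. With (7), this is the lower bound in (i).

**Lower bound for monotone functionals.** For $\tau>1$, the functions

$$t_j(x)=\big(x_j^4-\tau^4|x_{-j}|^4\big)_+$$

are positive on disjoint cones. Polar coordinates give

$$(2\pi)^{-d/2}\int_{\mathbb R^d}t_1(x,y)^2\,dy=c_d\,\tau^{-d}|x|^{d+8},\qquad c_d=\frac{32}{2^{d/2}\Gamma(\frac d2+1)(d+4)(d+8)} .\tag{8}$$

By dominated convergence, $\|t_1\|^2\sim c_d\,\mu_{d+8}\,\tau^{-d}$ as $\tau\to\infty$.

Choose $\tau^4=(B+m)/(a\,d(d+2))$. We have $h(x,y)\ge(a/m)x^4-f_\infty(y)$. Since $t_1$ is radial in $y$, we may replace $f_\infty$ by its spherical average when integrating against $t_1$. By (3), that average satisfies

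$$\frac{Ef_\infty(Z)}{d(d+2)}\,|y|^4\le\frac am\,\tau^4|y|^4 .$$

So $E[ht_j]\ge(a/m)\|t_1\|^2$ for each $j$. Bessel's inequality gives

$$\|h\|^2\ge\frac{a^2}m\|t_1\|^2\sim C_mB^{-d/4}.$$

**Upper bound.** Let $t=\sum_jt_j$. The cones have probability $O(\tau^{-d})$, and

$$q(x)-q(\tilde x)=(a/m)\,t(x)+r(x),$$

where $r$ vanishes off the cones and $|r|\le C\tau^{-2}|x|^4$. Thus $\|r\|=o(\tau^{-d/2})$ and $Eq(\tilde Z)=1-O(\tau^{-d})$. It follows that

$$\eta(f_\tau-q)=(a/m)^2\eta(t)+o(\tau^{-d}).$$

To evaluate $\eta(t)$, suppose that two distinct overlapping blocks both lie in cones. Each has one dominant coordinate. Its other $m-1$ coordinates are at most $1/\tau$ times the norm of the union of the two blocks.

These two sets of small coordinates coincide only when the lag is one and the dominant coordinates are the two outermost. In every other case at least $m$ coordinates are small, and the contribution is $O(\tau^{-m})$. Also $(Et)^2=O(\tau^{-2d})$. With $Z_1$, $Z_1'$ and $Y\in\mathbb R^d$ independent and standard normal, we get

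$$\eta(t)=m\|t_1\|^2+2E\big[t_1(Z_1,Y)\,t_1(Z_1',Y)\big]+o(\tau^{-d}).$$

Cauchy–Schwarz in $y$ and (8) bound the expectation by $c_d\tau^{-d}\mu_{(d+8)/2}^2$. Hence

$$\eta(f_\tau)-\eta_m^*\le\big(1+\delta_m+o(1)\big)\frac{a^2}m\,c_d\,\mu_{d+8}\,\tau^{-d}.$$

By (3), $B(f_\tau)\sim a\,d(d+2)\tau^4$. This proves the upper bounds in (i) and (ii).

Finally, average $f_{\tau'}$ over $\tau'\in[\tau,\tau+1]$. At each $x\ne0$, the gradient of $f_{\tau'}$ exists and is continuous for all but finitely many $\tau'$, and the gradients are locally bounded. So the average is $C^1$, and it is regular and monotone. Convexity of $\eta$ and $B(\cdot)$ gives the same asymptotic bounds. ∎

### A.4 Proposition 3: The Lower Bound

As a function of $J^2/2$, the bias turns out to be a mixture of exponentials with rates in $[0,1]$, up to polynomial factors. We must bound its derivative at zero. Newman (1976) treats this type of problem with a given set of exponents, whereas here the size of the coefficients is constrained. Mapping a slit domain to a strip is a familiar device from sinc approximation (Stenger, 1993). The next lemma uses the classical interpolation argument for Bernstein's inequality (Boas, 1954).

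**Lemma 5** *Let $F$ be even, entire and of exponential type at most one, with $F(0)=0$ and $|F|\le1$ on $\mathbb R$. Then $|F''(0)|\le2/\pi$. Equality holds for $F_*(z)=-\cos\sqrt{z^2+\pi^2/4}$.*

**Proof.** The entire function $\tilde F(\zeta)=F(\sqrt{\zeta^2-\pi^2/4})$ has type at most one and is bounded on $\mathbb R$. So it is $O(e^{|\operatorname{Im}\zeta|})$. Integrate

$$\frac{\zeta^2\tilde F(\zeta)}{(\zeta^2-\pi^2/4)^2\sin\zeta}$$

over centered squares of half-side $(n+\frac12)\pi$. The integrals tend to zero. With $z_k=\pi\sqrt{k^2-1/4}$, the residues give

$$F''(0)=8\pi\sum_{k\ge1}(-1)^{k+1}k^2z_k^{-4}F(z_k).$$

Since $F_*(z_k)=(-1)^{k+1}$, we have $|F''(0)|\le F_*''(0)=2/\pi$. ∎

Now take any sequence $B\to0$, with $f\in\mathcal F_m$ and $B(f)\le B$.

**Step 1: representation of the bias.** Lemma 4(ii) gives $\|f^s\|^2\le1+\eta(f)$. By adding an unused coordinate if necessary, regard $f^s$ as a function in odd dimension $n$. Write $Z=\rho\omega$ with $\rho=|Z|$. Then

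$$Ef^s(Z+Je_1)=e^{-J^2/2}\,E\big[f^s(\omega)\,\rho^4\cosh(J\rho\omega_1)\big].$$

Since $n$ is odd, $E[\rho^4\cosh(c\rho)]$ is a constant multiple of $\int_{\mathbb R}r^{n+3}e^{cr-r^2/2}dr$. This is $e^{c^2/2}$ times a polynomial in $c^2$ of degree $K=(n+3)/2$. Setting $w=J^2/2$ and $s=1-\omega_1^2$, we obtain signed measures $\lambda_j$ on $[0,1]$ with

$$\Phi(w):=\frac{\beta_f(\sqrt{2w})}B=\sum_{j=0}^Kw^j\int e^{-sw}\,d\lambda_j(s),\qquad \sum_j\|\lambda_j\|\le\Lambda:=\frac{C\sqrt{1+\eta(f)}}B .$$

We have $\Phi(0)=0$ and $|\Phi|\le1$ on $[0,\infty)$. By (5), $\Phi'(0)=4/B$.

**Step 2: a bound on a strip.** Define

$$\Theta(\xi)=\sum_{j=0}^Kj!\,\xi^j\int(1+s\xi)^{-j-1}\,d\lambda_j(s).$$

This function is holomorphic off $(-\infty,-1]$, with Taylor series $\sum_k\Phi^{(k)}(0)\xi^k$. For $\operatorname{Re}\xi>0$ it equals $\xi^{-1}\int_0^\infty e^{-w/\xi}\Phi(w)\,dw$, so $|\Theta(\xi)|\le|\xi|/\operatorname{Re}\xi$.

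Fix $\varepsilon\in(0,1)$ and put $\Omega=\log\Lambda/(\pi/2-\varepsilon)$, which tends to infinity. The last bound gives

$$|\Theta(\sin v)|\le1+\Omega|\operatorname{Im}v|\qquad\text{for }1/\Omega\le\operatorname{Re}v<\pi/2.\tag{9}$$

For $v=-\pi/2+\gamma+it$ with $\varepsilon\le\gamma\le\pi/2$,

$$|1+s\sin v|^2=(s\cosh t-\cos\gamma)^2+(1-s^2)\sin^2\gamma .$$

This is bounded away from zero uniformly in $s\in[0,1]$: use the first term if $s\ge(1+\cos\varepsilon)/2$ and the second otherwise. For $0\le\operatorname{Re}v\le1/\Omega$ we have $|1+s\sin v|\ge1$. Hence $|\Theta(\sin v)|\le C\Lambda e^{K|\operatorname{Im}v|}$ on the strip $-\pi/2+\varepsilon\le\operatorname{Re}v\le1/\Omega$.

On this strip consider

$$H(v)=\frac{\Theta(\sin v)\,e^{v^2+\Omega v}}{2-\Omega v}.$$

It tends to zero as $|\operatorname{Im}v|\to\infty$. It is bounded by $C$ on the left edge, where $|e^{\Omega v}|=1/\Lambda$. By (9) it is also bounded by $C$ on the right edge. The maximum principle gives $|H|\le C$ throughout. Taking $v=\arcsin(y/\Omega)$, and using (9) to the right of the strip, we find for each fixed $R$ that

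$$\limsup_{B\to0}\ \sup_{|y|\le R}|\Theta(y/\Omega)|\le C(2+R)e^R,\tag{10}$$

with $C$ independent of $R$.

**Step 3: passage to the limit.** Put $b_k=\Phi^{(k)}(0)\Omega^{-k}$. Cauchy's estimate and (10) with $R=1$ bound the $b_k$ uniformly for small $B$. With $R=k$ they give $\limsup|b_k|\le C(k+1)^{3/2}/k!$.

Every subsequence therefore has a further subsequence along which

$$\Phi\Big(\frac{z^2}{4\Omega}\Big)=\sum_k\frac{b_k}{k!}\Big(\frac z2\Big)^{2k}$$

converges locally uniformly to a function satisfying the hypotheses of Lemma 5. The second derivative at zero of the left side is $2/(B\Omega)$. Hence $\liminf B\Omega\ge\pi$.

Since $\log\Lambda=\frac12\log(1+\eta(f))+O(\log(1/B))$, we obtain $\liminf B\log\eta(f)\ge\pi(\pi-2\varepsilon)$. Now let $\varepsilon\to0$. ∎

### A.5 Proposition 3: The Construction

We first show that three returns can realize a prescribed bias function exactly.

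**Lemma 6** *Fix $\varepsilon\in(0,1)$. Let $\lambda$ be a finite signed measure on $[0,1-\varepsilon]$ with $\int s\,d\lambda=4$. There is a regular $f\in\mathcal F_3$ with*

$$\beta_f(J)=\int\big(1-e^{-sJ^2/2}\big)\,d\lambda(s),\qquad \eta(f)\le C\|\lambda\|^2 .$$

**Proof.** Write $f(x)=|x|^4g(u)$ with $u_j=x_j^2/|x|^2$, and use $(u_1,u_2)$ as coordinates on the triangle $u_1+u_2+u_3=1$. Under the Gaussian law, $u$ has density $p(u)=(2\pi)^{-1}(u_1u_2u_3)^{-1/2}$, and $u_1$ has density $1/(2\sqrt{u_1})$.

For a signed density $P$ on the triangle, let $MP$ be the sum of its three marginal densities. With $\rho\sim\chi_3$,

$$\sum_{j=1}^3Ef(Z+Je_j)=\int_0^1L_J(u)\,M(gp)(u)\,du,\qquad L_J(u)=e^{-J^2/2}E\big[\rho^4\cosh(J\rho\sqrt u)\big].\tag{11}$$

*The required marginal.* Since $Z_2^2+Z_3^2$ is exponential with mean two,

$$E\Big(Z_2^2+Z_3^2-\tfrac s{1-s}(Z_1+J)^2\Big)_+^2=8\sqrt{1-s}\;e^{-sJ^2/2}.$$

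In terms of $L_J$, this says that

$$\int_0^1L_J\,\kappa_s=e^{-sJ^2/2},\qquad \kappa_s(u)=\frac{(1-s-u)_+^2}{16(1-s)^{5/2}\sqrt u}.$$

Put $\kappa=3\kappa_0+\int(\kappa_0-\kappa_s)\,d\lambda(s)$. Then $\int L_J\kappa$ equals 3 plus the desired bias. At $J=0$ we have $L_J=15$ and $\partial_J^2L_J=105u-15$. Hence $\int\kappa=3/15$ and $\int u\kappa=1/15$.

*A density with this marginal.* Fix a smooth $P_0$ of mass $1/15$, compactly supported in the open triangle. Since $u_1+u_2+u_3=1$, the function $\tilde\kappa=\kappa-MP_0$ has zero integral and zero first moment. Define

$$w(u)=\int_0^u(u-v)\tilde\kappa(v)\,dv=\int_u^1(v-u)\tilde\kappa(v)\,dv .$$

Then $w''=\tilde\kappa$ and $w$ is $C^3$ on $(0,1]$. Near zero, $w$ is $u^{3/2}$ times a polynomial. Near one, $|w^{(i)}(u)|\le C\|\lambda\|(1-u)^{4-i}$ for $i\le3$.

Take a smooth probability density $\psi$ supported in $[1/3,2/3]$, and set

$$W(u_1,u_2)=\frac{w(u_1)}{1-u_1}\,\psi\Big(\frac{u_2}{1-u_1}\Big),\qquad P_1=\partial_1(\partial_1-\partial_2)W .$$

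The gradient of $W$ vanishes on the boundary of the triangle. The first marginal of $P_1$ is $w''$. The second and third marginals vanish, because they integrate derivatives along the directions $(1,0)$ and $(1,-1)$. Thus $g=(P_0+P_1)/p$ satisfies $M(gp)=\kappa$. By (11), $f$ has mean one and the desired bias.

*Regularity.* Near the edge $u_1=0$, the factor $\sqrt{u_1}$ in $1/p$ makes $g$ smooth. On the support of $P_1$, both $u_2$ and $u_3$ are comparable to $1-u_1$. Near the vertex $u_1=1$ we therefore have $g=O((1-u_1)^2)$ and $\nabla g=O(1-u_1)$. So $f$ is $C^1$ and

$$|f(x)|\le C\|\lambda\|\operatorname{med}(|x_1|,|x_2|,|x_3|)^4 .$$

This also gives the bound on $\eta(f)$. ∎

It remains to choose $\lambda$ so that the bias imitates the extremal function of Lemma 5.

**Step 1: an integral formula.** Let $k$ be the characteristic function of a smooth even probability density supported in $[-1,1]$. Put $F(z)=F_*((1-\varepsilon)z)\,k(\varepsilon z)$. Then

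$$F(0)=0,\qquad |F|\le1\text{ on }\mathbb R,\qquad F''(0)=2(1-\varepsilon)^2/\pi .$$

The function $F$ has type at most one and decreases rapidly on $\mathbb R$. By the Paley–Wiener theorem, $F(z)=\int_0^1\alpha(\xi)\cos(\xi z)\,d\xi$ with $\alpha$ smooth and real. Define

$$A(y)=\sqrt\pi\int_0^1\xi\,\alpha(\xi)\,e^{\xi^2y}\,d\xi .$$

Integration by parts gives $|A(y)|\le Ce^{\operatorname{Re}y}/(1+|y|)$ for $\operatorname{Re}y\ge0$. For $x\ge0$,

$$F(2\sqrt x)=\frac1{2\pi i}\int_{\operatorname{Re}y=1}A(y)\,y^{-1/2}\big(e^{-x/y}-1\big)\,dy .\tag{12}$$

To check this, expand in powers of $x$. Then use $\frac1{2\pi i}\int e^{\xi^2y}y^{-n-1/2}dy=\xi^{2n-1}/\Gamma(n+\frac12)$ for $n\ge1$, together with $n!\,\Gamma(n+\frac12)=\sqrt\pi\,(2n)!/4^n$.

**Step 2: deformation.** For large $\Omega$, put $S(y)=\Omega\sin(y/\Omega)$ and

$$\Psi_\Omega(x)=\frac1{2\pi i}\int_{\operatorname{Re}y=1}A(y)\,S(y)^{-1/2}\big(e^{-x/S(y)}-1\big)\,dy .$$

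On the strip $0\le\operatorname{Re}y\le\pi\Omega/2$ we have $\operatorname{Re}S\ge0$ and $|S(y)|\ge2|y|/\pi$. The last factor of the integrand is thus bounded by two, and the contour may be moved to either edge of the strip. The contour in (12) may likewise be moved to $\operatorname{Re}y=0$. We use each of the three lines in turn.

On $\operatorname{Re}y=1$, differentiation and dominated convergence give, as $\Omega\to\infty$,

$$\Psi_\Omega'(0)\to2F''(0)=4(1-\varepsilon)^2/\pi .\tag{13}$$

On the left edge, write $y=it$ and substitute $r=\Omega\sinh(t/\Omega)$. Then

$$\Psi_\Omega(x)=\frac1{2\pi}\int_{\mathbb R}A(it(r))\,t'(r)\,(ir)^{-1/2}\big(e^{ix/r}-1\big)\,dr .$$

The amplitude $A(it(r))t'(r)(ir)^{-1/2}$ converges pointwise to $A(ir)(ir)^{-1/2}$. Since $|r|\ge|t|$, its $L^1$ norm is at most that of the limit. By the lemmas of Fatou and Scheffé, it converges in $L^1$. Hence $\Psi_\Omega(x)\to F(2\sqrt x)$ uniformly in $x\ge0$, and

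$$\sup_{x\ge0}|\Psi_\Omega(x)|\le1+o(1).\tag{14}$$

On the right edge, $y=\Omega(\pi/2+it)$ and $S=\Omega\cosh t$. Therefore

$$\Psi_\Omega(x)=\frac{\sqrt\Omega}{2\pi}\int_{\mathbb R}\frac{\operatorname{Re}A(\Omega(\pi/2+it))}{\sqrt{\cosh t}}\Big(e^{-x/(\Omega\cosh t)}-1\Big)\,dt .\tag{15}$$

**Step 3: the functional.** Set

$$\beta(J)=c\,\Psi_\Omega\big((1-\varepsilon)\Omega J^2/2\big),\qquad c=\frac4{(1-\varepsilon)\Omega\,\Psi_\Omega'(0)} .$$

By (13), $c\sim\pi/((1-\varepsilon)^3\Omega)$. Substituting $s=(1-\varepsilon)/\cosh t$ in (15) shows that $\beta$ has the form required in Lemma 6, with $\int s\,d\lambda=\beta''(0)=4$ and $\|\lambda\|\le Ce^{\pi\Omega/2}$. Lemma 6 and (14) give a regular $f\in\mathcal F_3$ with

$$B(f)\le\frac{\pi+o(1)}{(1-\varepsilon)^3\,\Omega},\qquad \eta(f)\le Ce^{\pi\Omega}.$$

Take $\Omega=\pi/((1-\varepsilon)^4B)$. Then $B(f)\le B$ for small $B$, and $\limsup B\log\eta(f)\le\pi^2/(1-\varepsilon)^4$. Adding unused coordinates changes neither $\beta_f$ nor $\eta(f)$, so this holds for every $m\ge3$. Since $\eta_m$ is nonincreasing, it is finite for all $B>0$. Letting $\varepsilon\to0$ and combining with Section A.4 proves Proposition 3. ∎
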